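# Degree-Matched Oscillator Ising Machines Solve Planted Networks Beyond the Semidefinite Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillator Ising machine (OIM) solves an optimization problem reliably when ground states are its only attractors. Heterogeneous regularization has been proposed as a route to this goal, on statistical and numerical evidence. Here we prove that heterogeneity can be both sufficient and necessary. We consider planted signed Erdős–Rényi networks of logarithmic degree, with the signal-to-noise ratio $\alpha$ normalized so that the semidefinite relaxation ceases to be tight below $\alpha=1$. Our results concern time-independent parameters and hold with high probability for large networks. If $\alpha>1/2$ and the regularization of each oscillator is an explicit affine function of its degree, then almost every trajectory converges to an exact ground state, even under parameter errors of constant size. In an explicit part of this range, which approaches $1/2<\alpha<4/5$ when the edge signs are weakly biased, no homogeneous regularization achieves such convergence, and neither does one drawn independently of the network. For $\alpha<1/2$, no rule based on the unsigned graph achieves it with a fixed error tolerance.

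## I. Introduction

Ising machines encode a combinatorial problem in the couplings of a physical system and obtain an answer by letting the system relax. In an oscillator Ising machine [2], each spin is represented by a phase, and a second-harmonic signal pushes every phase toward $0$ or $\pi$. The strength of this signal is the regularization parameter. A weak signal lets the network settle at phases that are not binary, whereas a strong one locks in wrong spins.

Allibhoy, Montanari, Pasqualetti, and Motter [1] proposed giving each oscillator its own parameter. They expressed the stability of spin configurations through a signed Laplacian and showed that small parameters single out the optimal configurations of frustration-free networks. For frustrated networks, they used spectral moments and simulations to argue that random heterogeneity favors optimal configurations. Their work leaves open whether heterogeneity can guarantee global optimization where homogeneous tuning cannot, and how it should be chosen. We answer both questions for a standard ensemble of frustrated networks.

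### Related Work

The equilibria of OIMs and their linear stability are studied in [3], [4], and the survey [5] reviews the heterogeneous design of [1]. Computations in [6] show that an optimal configuration is often not the first one that a common parameter stabilizes. The limit states of mean-field OIMs are classified in [7]. The simulations in [8] find that the errors of annealed OIMs concentrate at nodes with weak local fields, and such nodes are central to our analysis.

Without regularization, an OIM is the gradient flow of the rank-two factorization of a semidefinite program (SDP). Its landscape has been analyzed in [9]–[13]. For the ensemble considered here, the censored block model [14], the SDP recovers the planted configuration when $\alpha>1$ [15]. McRae [13, Thm. 3.2] proved that the rank-two landscape has no spurious minima throughout this range. The exactness results in this literature concern regimes in which the SDP is tight. We work at $\alpha<1$, where the SDP is not tight and the global minima of the unregularized energy are not ground states.

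We borrow three ideas. The first step of our landscape proof uses the test vectors of [9], [10]. Separating a rigid core from a few weak nodes is familiar from planted bisection [16]. The correction that determines our design is a reaction term of the Onsager type [17], which also appears in the cavity analysis of vector relaxations [18].

### Statement of Contributions

We call a regularization *exact* if almost every trajectory converges to a ground state. For the planted ensemble of Section III, we establish the following with high probability.

1. The degree-matched rule $\mu_i=d_i/(2\lambda_{\max}(J))+1/4$ is exact for $\alpha>1/2$, and it tolerates errors of any fixed size below $1/4$ in every parameter. For every $\alpha>0$, almost every trajectory ends within $N^{1-2\alpha+o(1)}$ spin flips of a ground state after rounding (Theorem 2).
2. For $1/2<\alpha<1$, an explicit quantity $\omega$ decides whether heterogeneity is needed. A suitable homogeneous regularization is exact if $\omega<1$. If $\omega>1$, then no homogeneous regularization is exact, and neither is one drawn independently of the network (Theorem 3).
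3. For $\alpha<1/2$, no design based on the unsigned graph is exact with a fixed tolerance. The degree-matched rule therefore attains the optimal threshold for robust designs of this kind (Theorem 4).

To our knowledge, this is the first proof that heterogeneous regularization enlarges the range of a random ensemble on which an OIM converges globally to ground states.

## II. Preliminaries

### A. Notation

We write $\ell=\log N$, and $\|\cdot\|$ for the Euclidean and operator norms. The vector of ones is $\mathbf 1$, and $\bar v$ is the mean of the entries of $v$. For a set $F$ of nodes, $\Pi_F$ is the coordinate projection and $v_F=\Pi_Fv$. Functions act on vectors entrywise, with $\operatorname{sign}(0)=1$.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. Positive constants $c,C$ may change between lines and depend only on the fixed parameters. Error terms are uniform over the nodes, phases, and regularizations under consideration.

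### B. The Ising Model

Let $J\in\{0,\pm1\}^{N\times N}$ be symmetric with zero diagonal. Its unsigned graph $G$ has an edge $i\sim j$ whenever $J_{ij}\neq0$, and $d_i$ is the degree of node $i$ in $G$. The Ising Hamiltonian is
$$\mathcal H(\sigma)=-\tfrac12\sigma^\top J\sigma,\qquad\sigma\in\{-1,1\}^N.$$
Its minimizers are the *ground states*, and its minimum is $\mathcal H^*$. The SDP relaxation minimizes $-\frac12\operatorname{tr}(JP)$ over $P\succeq0$ with unit diagonal. It is *tight* if its value equals $\mathcal H^*$.

### C. Gradient Flows

Every trajectory of the gradient flow of a real-analytic function on $\mathbb T^N$ converges to a critical point [19]. For a $C^1$ diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [20, Thm. 2]. Applying this to the time-one map shows that almost every trajectory converges to a *second-order critical point*, where the gradient vanishes and the Hessian is positive semidefinite.

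## III. Problem Formulation

The OIM with regularization $\mu\in[0,\infty)^N$ is
$$\dot\theta_i=\sum_jJ_{ij}\sin(\theta_j-\theta_i)-\mu_i\sin2\theta_i.\tag{1}$$
It is the gradient flow of
$$E(\theta;\mu)=-\frac12\sum_{i,j}J_{ij}\cos(\theta_i-\theta_j)+\sum_i\mu_i\sin^2\theta_i.$$
We identify $\sigma$ with the equilibrium in $\{0,\pi\}^N$ that has $\cos\theta=\sigma$. At this point $E=\mathcal H(\sigma)$.

The regularization $\mu$ is **exact** if the solution of (1) converges to a ground state from almost every initial condition. It is exact **with tolerance $\gamma$** if every $\mu'\geq0$ with $\|\mu'-\mu\|_\infty\leq\gamma$ is exact. Since $E$ does not increase along trajectories,
$$\mu\text{ is exact}\quad\Longrightarrow\quad E(\theta;\mu)\geq\mathcal H^*\ \text{ for all }\theta.\tag{2}$$
Exactness thus involves the whole landscape, including its nonbinary equilibria.

Fix constants $a>b>0$ and a hidden configuration $z\in\{-1,1\}^N$. In the *planted ensemble*, the entries $J_{ij}$ with $i<j$ are independent, and
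$$J_{ij}=\begin{cases}z_iz_j&\text{with probability }a\ell/N,\\-z_iz_j&\text{with probability }b\ell/N,\\0&\text{otherwise.}\end{cases}$$
We set
$$\alpha=(\sqrt a-\sqrt b)^2,\qquad\Delta=(a-b)\ell.$$
Adding $\pi$ to $\theta_i$ wherever $z_i=-1$ transforms (1) into the same system with $z=\mathbf 1$, without changing $G$ or the spectrum of $J$. We therefore take $z=\mathbf 1$ in the analysis. The integer $g_i=\sum_jJ_{ij}$ is the *field* at node $i$, and its typical value is $\Delta$.

The following heuristic calculation motivates our design. The proofs do not rely on it.

**Example 1.** Suppose that the neighbors of node $k$ are held near phase $0$ with stiffness $\Delta$. If $k$ has phase $\phi$, each neighbor tilts by about $\pm\sin\phi/\Delta$, which lowers the energy by $\sin^2\phi/(2\Delta)$. Node $k$ then experiences the potential
$$-g_k\cos\phi+\frac{\nu_k}{2}\sin^2\phi,\qquad\nu_k:=2\mu_k-\frac{d_k}{\Delta}.\tag{3}$$
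If $g_k=0$ and $\nu_k<0$, the minima are not binary. If $g_k=1$ and $\nu_k>1$, the wrong spin $\phi=\pi$ is a strict local minimum. Both failures are avoided when $0<\nu_k<1$, and the corresponding window for $\mu_k$ moves with the degree. △

**Problem 1.** For the system (1) on the planted ensemble:

(i) Find an exact regularization that can be computed without knowing a ground state.

(ii) Determine when such a regularization must be heterogeneous, and whether random heterogeneity suffices.

## IV. Signed Graphs of the Planted Ensemble

Choose a constant $\eta\in(0,(a-b)/2)$ small enough that
$$\beta:=\alpha-\tfrac\eta2\log(a/b)>0.$$
A node is *weak* if $g_i\leq\eta\ell$, and *strong* otherwise. Let $\mathcal W$ and $\mathcal S$ be the sets of weak and strong nodes. Let $\mathcal Z$ consist of the weak nodes that have another weak node within distance two. The remaining weak nodes are *solitary*. Finally, put $\tilde J=J-\frac\Delta N\mathbf 1\mathbf 1^\top$.

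**Lemma 1** *(Structure of the network).* The following hold w.h.p.

(i) $\|\tilde J\|\leq C\sqrt\ell$ and $\max_id_i\leq C\ell$. Any two nodes have at most two common neighbors.

(ii) Every node has at most $C$ weak neighbors, and $\max_i\sum_{j\sim i}|g_j-\Delta|=o(\ell^2)$.

(iii) $|\mathcal W|\leq\ell N^{1-\beta}$ and $|\mathcal Z|\leq\ell^3N^{1-2\beta}$.

*Proof.* (i) For an Erdős–Rényi graph with mean degree proportional to $\ell$, the adjacency matrix is w.h.p. within $C\sqrt\ell$ of its expectation in operator norm [21, Thm. 5.2]. Apply this separately to the positive and negative edges. The degree bound follows from Chernoff's inequality. The expected number of pairs with three common neighbors is $O(N^5(\ell/N)^6)=o(1)$.

(ii) Fix $\delta>0$, an integer $m$, and distinct nodes $i,j_1,\dots,j_m$. The sums of the couplings from each $j_t$ to nodes outside this list are independent. Each deviates from $\Delta$ by more than $\delta\ell/2$ with probability at most $N^{-c(\delta)}$. Hence the probability that some node has $m$ neighbors with $|g_j-\Delta|>\delta\ell$ is at most
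$$N^{m+1}(C\ell/N)^mN^{-mc(\delta)},$$
which vanishes for $m>1/c(\delta)$. Taking $\delta=(a-b)/2$ bounds the number of weak neighbors. For general $\delta$, the sum in (ii) is at most $C\delta\ell^2+Cm\ell$, and we let $\delta$ tend to zero slowly.

(iii) If $g'$ is the sum of at least $N-4$ off-diagonal entries of a row, then $\mathbb E[(b/a)^{g'/2}]\leq(1-\alpha\ell/N)^{N-4}$. Markov's inequality gives
$$\mathbb P(g'\leq\eta\ell+3)\leq CN^{-\beta}.\tag{4}$$
Thus $\mathbb E|\mathcal W|\leq CN^{1-\beta}$. Next, sum over paths of length one or two, and apply (4) to the couplings from each endpoint to nodes off the path. This gives $\mathbb E|\mathcal Z|\leq C\ell^2N^{1-2\beta}$. Markov's inequality completes the proof. ∎

Lemmas 2 and 3 and Theorem 1 below are deterministic statements on the event of Lemma 1, for sufficiently large $N$. On this event,
$$\|J\Pi_F\|\leq\|\tilde J\|+\Delta\sqrt{|F|/N}\leq C\sqrt\ell\qquad\text{if }|F|\leq N/\ell.\tag{5}$$

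**Lemma 2** *(Structure of ground states).* Up to a global sign, every ground state equals $1$ on $\mathcal S$.

*Proof.* Let $\sigma$ be a ground state with $\bar\sigma\geq0$. The inequality $\sigma^\top J\sigma\geq\mathbf 1^\top J\mathbf 1$ gives $\bar\sigma^2\geq1-C\ell^{-1/2}$. Hence $T=\{i\in\mathcal S:\sigma_i=-1\}$ has at most $CN\ell^{-1/2}$ elements.

For $i\in T$, optimality under a single flip gives $(J\sigma)_i\leq0$. Since $i$ has at most $C$ weak neighbors, $2(J\mathbf 1_T)_i\geq\eta\ell-C$. Summing over $T$, we obtain
$$(\eta\ell-C)|T|\leq2\big(\|\tilde J\|+\Delta|T|/N\big)|T|\leq C\sqrt\ell\,|T|.$$
Therefore $T$ is empty. ∎

Once the strong spins equal $1$, a solitary spin enters $\mathcal H$ only through the term $-g_k\sigma_k$. Lemmas 1 and 2 also show that ground states violate a fraction $b/(a+b)+o(1)$ of the edges w.h.p., so the network is extensively frustrated.

## V. Global Convergence of Matched Machines

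### A. The Energy Landscape

We now show that the conditions suggested by Example 1 control the entire landscape. Recall the definition of $\nu_k$ in (3).

**Theorem 1** *(Landscape under local matching).* Fix $\kappa,\epsilon>0$. Suppose that $0\leq\mu_i\leq\kappa$ for all $i$, that $\bar\mu\geq1/\kappa$, and that every solitary node $k$ satisfies
$$|\nu_k|\leq|g_k|-\epsilon\ \text{ if }g_k\neq0,\qquad\nu_k\geq\epsilon\ \text{ if }g_k=0.\tag{6}$$
If $\|\nabla E(\theta)\|\leq\ell^{-2}$ and $\nabla^2E(\theta)\succeq-\ell^{-1/4}I$, then
$$\|\sin\theta\|^2\leq2|\mathcal Z|+C\ell^{1/4}\|\nabla E(\theta)\|^2.\tag{7}$$
Moreover, $\operatorname{sign}(\cos\theta)$ differs from some ground state in at most $|\mathcal Z|+C\ell^2\|\sin\theta\|^2$ spins.

*Proof.* Write $x=\cos\theta$, $y=\sin\theta$, $X=Jx$, $Y=Jy$, and $r=\nabla E(\theta)$. Then $r_i=y_iX_i-x_iY_i+2\mu_ix_iy_i$. Define
$$\lambda_i=x_iX_i+y_iY_i-2\mu_iy_i^2,\qquad p_i=\lambda_i+2\mu_i.$$
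We have $|p_i|\leq C\ell$, and direct calculation gives
$$\lambda_ix_i=X_i-r_iy_i,\qquad p_iy_i=Y_i+r_ix_i,\qquad\nabla^2_{ii}E=\lambda_i+2\mu_ix_i^2.\tag{8}$$
The coupling terms cancel when the gradient is summed, so
$$2\sum_i\mu_ix_iy_i=\sum_ir_i.\tag{9}$$

*Step 1: Most phases are aligned with the binary axis.* The Hessian satisfies
$$v^\top\nabla^2E\,v=\frac12\sum_{i,j}J_{ij}\cos(\theta_i-\theta_j)(v_i-v_j)^2+2\sum_i\mu_i\cos(2\theta_i)v_i^2.$$
Adding the cases $v=x$ and $v=y$ gives
$$\sum_{i,j}J_{ij}\big[\cos(\theta_i-\theta_j)-\cos^2(\theta_i-\theta_j)\big]\geq-CN.$$
Let $\rho_m=\frac1N\sum_je^{\mathrm im\theta_j}$ for $m=0,1,2$. Since $\sum_{i,j}J_{ij}\cos(m(\theta_i-\theta_j))=\Delta N|\rho_m|^2+O(N\sqrt\ell)$, it follows that
$$2|\rho_1|^2\geq1+|\rho_2|^2-C\ell^{-1/2}.\tag{10}$$
In particular, $|\rho_1|\geq1/2$. Writing $\rho_1=|\rho_1|e^{\mathrm i\psi}$, we have
$$r_i=\Delta|\rho_1|\sin(\theta_i-\psi)+y_i(\tilde Jx)_i-x_i(\tilde Jy)_i+\mu_i\sin2\theta_i.$$
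Thus $\sum_i\sin^2(\theta_i-\psi)\leq CN/\ell$, and so $|\rho_2|\geq1-C/\ell$. Substituting this in (10) yields
$$\sum_i|e^{\mathrm i\theta_i}-e^{\mathrm i\psi}|^2=2N(1-|\rho_1|)\leq CN\ell^{-1/2}.$$

Consequently, $\frac1N\sum_i\mu_ie^{2\mathrm i\theta_i}=\bar\mu e^{2\mathrm i\psi}+O(\ell^{-1/4})$. The imaginary part of the left side is $\bar r$, by (9). Its real part is at least $-\ell^{-1/4}$, by the Hessian bound with $v=\mathbf 1$. Hence $e^{2\mathrm i\psi}=1+O(\ell^{-1/4})$. After adding $\pi$ to all phases if necessary,
$$\sum_i(1-x_i)\leq CN\ell^{-1/2}.\tag{11}$$

*Step 2: Few strong nodes lose their stiffness.* Set $\tau_i=1$ on $\mathcal S$ and $\tau_i=\operatorname{sign}(x_i)$ on $\mathcal W$. Define
$$w=\tau-x,\qquad\mathcal B=\{i:|(\tilde Jw)_i|>\ell^{3/4}\},\qquad\mathcal S_0=\mathcal S\setminus\mathcal B.$$
Then $|\mathcal B|\leq C\ell^{-1/2}\|w\|^2$. Lemma 1(ii) gives $(J\tau)_i=g_i+O(1)$. Since $|w_i|\leq1-x_i$, (11) gives $|\Delta\bar w|\leq C\sqrt\ell$. Therefore, for $i\in\mathcal S_0$,
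$$\lambda_ix_i=g_i+O(\ell^{3/4})\geq\eta\ell/2.$$
The last identity in (8) implies $\lambda_i\geq-2\kappa-1$, so both factors on the left must be positive. Hence
$$x_i>0,\qquad p_i\geq\eta\ell/2,\qquad p_ix_i=g_i+O(\ell^{3/4})\qquad(i\in\mathcal S_0).\tag{12}$$
Outside $\mathcal B$ we now have $|w_i|=1-|x_i|\leq y_i^2$. Thus $\|w\|^2\leq\|y\|^2+4|\mathcal B|$, which gives
$$|\mathcal B|\leq C\ell^{-1/2}\|y\|^2.\tag{13}$$

*Step 3: Strong nodes carry little of $y$.* Put $\xi=\ell^{-1/2}\|y\|^2+\|r\|^2$. By (8) and (12),
$$y_i=\frac{\Delta}{p_i}\bar y+f_i\quad(i\in\mathcal S_0),\qquad f_i=\frac{(\tilde Jy)_i+r_ix_i}{p_i},\qquad\sum_{i\in\mathcal S_0}f_i^2\leq C\xi.$$
Substitution in (9) gives
$$\bar y\sum_{i\in\mathcal S_0}\frac{\Delta\mu_ix_i}{p_i}=\frac12\sum_ir_i-\sum_{i\in\mathcal S_0}\mu_ix_if_i-\sum_{i\notin\mathcal S_0}\mu_ix_iy_i.$$
At most $CN\ell^{-1/2}$ nodes lie outside $\mathcal S_0$, so the right side is $O(\sqrt{N\xi})$ by the Cauchy–Schwarz inequality. The sum on the left is at least $cN$, by (11), (12), $p_i\leq C\ell$, and $\bar\mu\geq1/\kappa$. Hence $N\bar y^2\leq C\xi$. Together with (13), this proves
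$$\|y_{\mathcal S}\|^2\leq C\xi.\tag{14}$$

*Step 4: Solitary nodes carry little of $y$.* Let $\mathcal W_0$ be the set of solitary nodes with no neighbor in $\mathcal B$. It omits at most $C|\mathcal B|$ solitary nodes. The neighborhoods of its elements are disjoint subsets of $\mathcal S_0$.

For $k\in\mathcal W_0$, define $q_k=\sum_{j\sim k}y_j^2$ and $\chi_k=\sum_{j\sim k}1/p_j$. By (12), each $j\sim k$ satisfies $1-x_j\leq y_j^2$ and
$$|1/p_j-1/\Delta|\leq C\ell^{-2}\big(|g_j-\Delta|+\ell^{3/4}\big)+C\ell^{-1}y_j^2.$$
Lemma 1(ii) then gives
$$|X_k-g_k|\leq q_k,\qquad\chi_k=d_k/\Delta+o(1)+O(q_k/\ell).\tag{15}$$

The only weak neighbor of any $j\sim k$ is $k$, so $Y_j=J_{jk}y_k+(Jy_{\mathcal S})_j$. Applying the second identity in (8) at $k$ and at its neighbors, we obtain
$$p_ky_k=\chi_ky_k+e_k,\qquad e_k=r_kx_k+\sum_{j\sim k}\frac{J_{kj}}{p_j}\big[(Jy_{\mathcal S})_j+r_jx_j\big].\tag{16}$$
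The Cauchy–Schwarz inequality gives $e_k^2\leq2r_k^2+C\ell^{-1}\sum_{j\sim k}[(Jy_{\mathcal S})_j^2+r_j^2]$. Sum over $k$, apply (5) to the union of the neighborhoods, and use (14). The result is
$$\sum_{k\in\mathcal W_0}(q_k+e_k^2)\leq C\xi.\tag{17}$$

We claim that $y_k^2\leq\ell^{1/4}(q_k+e_k^2)$ for every $k\in\mathcal W_0$. If this fails, then $q_k<\ell^{-1/4}$ and $|e_k|<\ell^{-1/8}|y_k|$. Dividing (16) by $y_k$ and using (15) gives $\lambda_k=-\nu_k+o(1)$. The first identity in (8) becomes
$$-\nu_kx_k=g_k+o(1).$$
For $g_k\neq0$, this contradicts (6). For $g_k=0$, it forces $x_k=o(1)$. Then $\nabla^2_{kk}E=-\nu_k+o(1)\leq-\epsilon/2$, contrary to the Hessian bound. This proves the claim.

Combining the claim with (13), (14), and (17), we find
$$\|y\|^2\leq|\mathcal Z|+C\ell^{1/4}\xi=|\mathcal Z|+C\ell^{-1/4}\|y\|^2+C\ell^{1/4}\|r\|^2.$$
Absorbing the middle term proves (7).

*Step 5: Wrong spins are unstable.* Suppose that $k\in\mathcal W_0$ satisfies $\tau_kg_k<0$ and $y_k^2+q_k\leq\ell^{-2}$. Define $v_k=\tau_k$, $v_j=J_{kj}/p_j$ for $j\sim k$, and $v=0$ elsewhere. Then $\|v\|_1\leq C$ and $\|v\|^2\leq2$.

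On the support of $v$, the Hessian has entries $2\mu_k-|g_k|$ at $(k,k)$, $p_j$ at $(j,j)$, and $-J_{ij}\tau_i\tau_j$ off the diagonal, each up to $o(1)$. By (5), the couplings among the neighbors of $k$ contribute $O(\ell^{-1/2})$ to the quadratic form. Therefore
$$v^\top\nabla^2E\,v=2\mu_k-|g_k|-2\chi_k+\chi_k+o(1)=\nu_k-|g_k|+o(1)\leq-\epsilon/2,$$
which is again a contradiction.

It follows that at most $C|\mathcal B|+\ell^2\|y\|^2$ solitary nodes have $\tau_kg_k<0$. By (12), at most $|\mathcal B|$ strong nodes have $x_i<0$. Take a ground state that equals $1$ on $\mathcal S$, and reset its solitary spins of zero field to agree with $\tau$. The result is still a ground state, and it lies within the asserted distance of $\operatorname{sign}(x)$. ∎

### B. Degree-Matched Regularization

Since the fields are integers, (6) holds whenever $\epsilon\leq\nu_k\leq1-\epsilon$. This condition can be met without knowing the fields. We define the *degree-matched* regularization
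$$\mu_i^\circ=\frac{d_i}{2\lambda_{\max}(J)}+\frac14.\tag{18}$$

**Theorem 2** *(Global convergence).* Fix $0\leq\gamma<1/4$ and $\delta>0$. W.h.p., the following hold simultaneously for all $\mu$ with $\|\mu-\mu^\circ\|_\infty\leq\gamma$.

(i) If $\alpha>1/2$, then the second-order critical points of $E$ are precisely the ground states, each ground state is exponentially stable, and $\mu$ is exact.

(ii) For every $\alpha>0$, almost every trajectory converges to a point $\theta$ with $\|\sin\theta\|^2\leq N^{1-2\alpha+\delta}$. The configuration $\operatorname{sign}(\cos\theta)$ differs from a ground state in at most $N^{1-2\alpha+\delta}$ spins.

*Proof.* Lemma 1(i) gives $\lambda_{\max}(J)=\Delta+O(\sqrt\ell)$. Hence $|\nu_k-1/2|\leq2\gamma+o(1)$ for every $k$, and $1/4-\gamma\leq\mu_i\leq C$. Theorem 1 therefore applies with $\epsilon=1/4-\gamma$.

At a second-order critical point, both quantities in (ii) are at most $C\ell^2|\mathcal Z|\leq C\ell^5N^{1-2\beta}$. Choosing $\eta$ small and using Section II-C proves (ii).

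If $\alpha>1/2$, choose $\eta$ so that $\beta>1/2$. Then $\mathcal Z$ is empty, every second-order critical point is a ground state, and $\mu$ is exact. The same argument with a slightly larger $\gamma$ applies to $\mu-(\epsilon/2)\mathbf 1$. By (2), every ground state minimizes the energy for that regularization. Its Hessian for $\mu$ is therefore at least $\epsilon I$, which completes (i). ∎

Because Theorem 1 covers approximate critical points, it also bounds the running time of a randomly perturbed discretization of (1).

**Corollary 1** *(Time to solution).* In the setting of Theorem 2(i), perturbed gradient descent [22] on $E$, with suitable parameters and any initial condition, stops within $O(N\log^{10}N)$ iterations with probability at least $1-1/N$ at a point where $\operatorname{sign}(\cos\theta)$ is a ground state.

*Proof.* Suppose that a function on $\mathbb R^N$ has range of length at most $D$, an $L_1$-Lipschitz gradient, and an $L_2$-Lipschitz Hessian. Let $\varepsilon\leq L_1^2/L_2$. By [22, Thm. 3], with probability at least $1-p$ the algorithm returns a point with gradient norm at most $\varepsilon$ and Hessian at least $-\sqrt{L_2\varepsilon}\,I$ within
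$$O\big(L_1D\varepsilon^{-2}\log^4(NL_1D\varepsilon^{-2}p^{-1})\big)$$
iterations. Here we may take $L_1=L_2=C\ell$, $D=CN\ell$, $\varepsilon=\ell^{-2}$, and $p=1/N$. Theorem 1 bounds the number of wrong spins by $C\ell^{9/4}\ell^{-4}<1$. ∎

## VI. Obstructions to Global Convergence

Throughout this section, $\alpha<1$. We first show that one or two weak nodes can prevent exactness. We then identify when the ensemble contains such defects.

### A. Effective Potential of a Defect

Let $K\subset\mathcal W$ have one or two elements, and let $B_t$ be the set of nodes outside $K$ within distance $t$ of $K$. We call $K$ *secluded* if
$$|\mathcal W\cap B_t|\leq\ell^tN^{-\beta/2}\qquad\text{for }1\leq t\leq\ell/\log\ell.$$
For large $N$, this implies $B_2\subset\mathcal S$.

For $\phi\in\mathbb T^K$, let $E_0(\phi)$ be the unregularized energy with phases $\phi$ on $K$ and $0$ elsewhere, shifted so that its minimum over $\{0,\pi\}^K$ is zero. The *effective potential* of $K$ is
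$$V(\phi)=E_0(\phi)+\frac12\sum_{k\in K}\hat\nu_k\sin^2\phi_k,\qquad\hat\nu_k=2\mu_k-\sum_{j\sim k,\ j\notin K}\frac1{\Delta+2\mu_j}.$$
By Lemma 2, a ground state with positive mean restricts to a zero of $V$ on any secluded $K$. Replacing its phases on $K$ by a binary vector $\phi$ raises its energy by $V(\phi)$.

An *$\epsilon$-trap* is an open set $O\subset\mathbb T^K$ with two properties. Its closure contains no binary zero of $V$. It contains a binary point $\phi^0$ such that $V(\phi^0)\leq4$ and $V\geq V(\phi^0)+\epsilon$ on $\partial O$.

**Lemma 3** *(Local obstructions).* Fix $\epsilon\in(0,1]$. Let $K$ be secluded and let $\mu\geq0$ be arbitrary.

(i) If $\min V\leq-\epsilon$, then $\min E<\mathcal H^*$, and $\mu$ is not exact.

(ii) If $V$ has an $\epsilon$-trap and $\sum_i\min(\mu_i,1)\geq N^{1-\beta/2}$, then $\mu$ is not exact.

*Proof.* Write $x=\cos\theta$, $y=\sin\theta$, and $u=e^{\mathrm i\theta}-\mathbf 1$. In terms of the signed Laplacian $L=\operatorname{diag}(g)-J$,
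$$E(\theta)=\mathcal H(\mathbf 1)+\tfrac12u^*Lu+\sum_i\mu_iy_i^2.\tag{19}$$

*Step 1: A local expansion.* Suppose that
$$\|u_{B_2}\|\leq C\ell^{-1/2}.\tag{20}$$
Obtain $\theta'$ from $\theta$ by setting the phases on $B_1$ to zero and those on $K$ to a binary zero of $V$. For $j\in B_1$, put $f_j=\sum_{k\in K}J_{jk}y_k$ and $D_j=g_j+2\mu_j$.

We expand $E(\theta)-E(\theta')$ using (19). By (5) and (20), the off-diagonal terms within $B_2$ contribute $O(\ell^{-1/2})$. We also have $|u_j|^2=y_j^2+|u_j|^4/4$ and $\operatorname{Re}(u_k^*u_j)=y_ky_j+|u_k|^2|u_j|^2/4$. The last terms in these two identities contribute $O(1/\ell)$ in total. Thus
$$E(\theta)-E(\theta')=E_0(\theta_K)+\sum_{k\in K}\mu_ky_k^2+\sum_{j\in B_1}\big(\tfrac12D_jy_j^2-f_jy_j\big)+o(1).$$
Lemma 1(ii) and the bound on common neighbors give $\sum_jf_j^2/D_j=\sum_{k\in K}(2\mu_k-\hat\nu_k)y_k^2+o(1)$. Completing the squares, we obtain
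$$E(\theta)=E(\theta')+V(\theta_K)+\frac12\sum_{j\in B_1}D_j\big(y_j-f_j/D_j\big)^2+o(1).\tag{21}$$

To prove (i), start from a ground state with positive mean. Set $\theta_K$ to a minimizer of $V$, and set $\theta_j=\arcsin(f_j/D_j)$ on $B_1$. Then (20) holds and $\theta'$ is a ground state. Hence $E(\theta)\leq\mathcal H^*-\epsilon+o(1)$, and (2) excludes exactness.

For (ii), suppose for contradiction that $\mu$ is exact.

*Step 2: Low energy forces global alignment.* Let $E(\theta)\leq\mathcal H^*+5$, and put $v=u-\bar u\mathbf 1$. Since $L\mathbf 1=0$ and $|v_i|\leq2$,
$$u^*Lu=\sum_ig_i|v_i|^2-v^*\tilde Jv\geq\tfrac12\eta\ell\|v\|^2-C\ell|\mathcal W|.$$
As $\mathcal H^*\leq\mathcal H(\mathbf 1)$, (19) gives $\|v\|^2+\sum_i\mu_iy_i^2\leq C\ell^2N^{1-\beta}$. Moreover,
$$\bar y^2\sum_i\min(\mu_i,1)\leq2\sum_i\mu_iy_i^2+2\|v\|^2,\qquad\bar x^2+\bar y^2=1-\|v\|^2/N.$$
Therefore $\bar x^2\geq1-C\ell^2N^{-\beta/2}$. In particular, $\bar x\neq0$, and if $\bar x>0$ then
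$$\|u\|^2=2N(1-\bar x)\leq C\ell^2N^{1-\beta/2}.\tag{22}$$

*Step 3: The effective potential bounds the energy from below.* We claim that
$$E(\theta)\geq\mathcal H^*+V(\theta_K)-o(1)\quad\text{if }E(\theta)\leq\mathcal H^*+5\text{ and }\bar x>0.\tag{23}$$
It suffices to treat a minimizer of $E$ among the points with the given $\theta_K$ and with $\bar x\geq0$. At such a point, resetting the phase of a strong node $j$ to zero cannot lower the energy. By (19), this means $\frac12g_j|u_j|^2\leq|u_j||(Ju)_j|$. Hence $|u_j|\leq2|(Ju)_j|/(\eta\ell)$.

Put $m_t=\|u_{B_t}\|$. The degree bound gives $|B_t|\leq N/\ell$ for all $t\leq R$, for some integer $R\leq\ell/\log\ell$ with $R=(1-o(1))\ell/\log\ell$. For these $t$, (5) yields
$$m_t\leq2|\mathcal W\cap B_t|^{1/2}+C\ell^{-1/2}(m_{t+1}+4).$$
Iterate from $t=2$ to $R$, using seclusion, (22), and $C^R=N^{o(1)}$. We obtain
$$m_2\leq C\ell^{-1/2}+N^{-\beta/4+o(1)}+N^{-1/2+o(1)}\|u\|\leq C\ell^{-1/2}.$$
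Thus (20) holds. Since $E(\theta')\geq\mathcal H^*$ by (2), the expansion (21) proves (23).

*Step 4: Trajectories are trapped.* Take a ground state with positive mean and replace its phases on $K$ by $\phi^0$. All nearby initial conditions satisfy
$$E<\mathcal H^*+V(\phi^0)+\epsilon/2,\qquad\bar x>0,\qquad\theta_K\in O.$$
The first inequality persists along the flow. The second persists by Step 2. The third persists because (23) prevents $\theta_K$ from reaching $\partial O$. No ground state has $\bar x\geq0$ and $\theta_K$ in the closure of $O$. An open set of initial conditions therefore fails to reach a ground state, which contradicts exactness. ∎

### B. Abundance of Defects

Define the rate function
$$I(s)=a+b-2s+2s\log\frac{s}{\sqrt{ab}},\qquad s\geq0.$$
It is strictly convex, with minimum $I(\sqrt{ab})=\alpha$.

Fix $\delta\in(0,1)$, and consider $N-O(N^{1-\delta})$ off-diagonal entries of a row of $J$. Let $n_\pm=s\ell+O(1)$, with $s$ in a bounded range. By the multinomial formula and Stirling's approximation, the probability of exactly $n_+$ positive and $n_-$ negative entries is
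$$(1+o(1))\,e^{-(a+b)\ell}\frac{(a\ell)^{n_+}(b\ell)^{n_-}}{n_+!\,n_-!}=N^{-I(s)+o(1)}.\tag{24}$$

Let $U_1$ be the first $\lceil N^{1-\delta}\rceil$ nodes, let $U_2$ be the next $\lceil N^{1-\delta}\rceil$ nodes, and put $U=U_1\cup U_2$. Set $n=\lceil\sqrt{ab}\,\ell\rceil$. An edge inside $U$ is *neutral* if its endpoints have no other neighbors in $U$, and each endpoint has exactly $n$ positive and $n$ negative edges.

**Lemma 4** *(Existence of defects).*

(i) Let $s>0$ satisfy $I(s)<1-\delta$, and let $e\in\{0,1\}$. W.h.p., each of $U_1$ and $U_2$ contains a secluded node $k$ that has no neighbor in $U$ and satisfies $g_k=e$ and $d_k=2\lceil s\ell\rceil+e$.

(ii) If $\alpha+\delta<1/2$, then the number of neutral edges tends to infinity and the fraction of them that are secluded tends to one, both in probability.

*Proof.* Fix a set $K$ of one or two nodes. Condition on its rows of $J$, and suppose that its nodes are weak with degrees at most $C\ell$. Count simple paths of length at most $t$ that start in $K$ and then remain outside it. Applying (4) to the unused couplings of the last node gives
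$$\mathbb E\big[|\mathcal W\cap B_t|\ \big|\text{ rows of }K\big]\leq(C\ell)^tN^{-\beta}.$$
By Markov's inequality, $K$ fails to be secluded with conditional probability at most
$$\sum_{t\leq\ell/\log\ell}C^tN^{-\beta/2}=o(1).\tag{25}$$

For (i), count the nodes of $U_1$, or of $U_2$, with $\lceil s\ell\rceil+e$ positive and $\lceil s\ell\rceil$ negative edges to the complement of $U$. By (24), this count is binomial with mean $N^{1-\delta-I(s)+o(1)}\to\infty$. It is therefore at least half its mean w.h.p. Each counted node has a neighbor in $U$ with conditional probability $O(\ell N^{-\delta})$. By (25) and Markov's inequality, only a vanishing fraction of the counted nodes fail the requirements.

For (ii), the number of edges inside $U$ is binomial with mean of order $\ell N^{1-2\delta}$. The expected number of paths of length two inside $U$ is $O(\ell^2N^{1-3\delta})$. Thus, w.h.p., almost all these edges are components of the subgraph induced on $U$. Given this unsigned subgraph, such components are neutral independently, with a common probability $N^{-2\alpha+o(1)}$. The number of neutral edges is consequently at least half its expectation w.h.p., and this expectation diverges. Neutrality of $K$ is determined by its rows, so (25) and Markov's inequality give the last assertion. ∎

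**Corollary 2** *(Failure of the relaxation).* If $\alpha<1$, then w.h.p. $\min E(\cdot\,;0)<\mathcal H^*$, and the SDP is not tight.

*Proof.* Apply Lemma 4(i) with $s=\sqrt{ab}$, $e=0$, and $\delta<1-\alpha$. For $\mu=0$, the resulting node has $V(\phi)=-d_k\sin^2\phi/(2\Delta)$, so Lemma 3(i) applies. The matrix with entries $\cos(\theta_i-\theta_j)$ is feasible for the SDP and has objective value $E(\theta;0)$. ∎

### C. Homogeneous and Random Regularization

Fix an ordering of the nodes independently of $J$. We call $\mu\geq0$ *oblivious* if it is nonincreasing along this ordering. The values of $\mu$ may depend on $J$, so every homogeneous regularization is oblivious, however it is tuned. A random regularization independent of $J$, such as the uniformly sampled one in [1], is oblivious for the ordering that sorts it.

Write $[s_-,s_+]=\{s\geq0:I(s)\leq1\}$, and define
$$\chi(s)=\frac{2s}{a-b},\qquad\omega=\chi(s_+)-\chi(s_-).$$
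The number $\omega$ is the limiting spread of $d_k/\Delta$ among nodes whose field is bounded.

**Theorem 3** *(When heterogeneity is necessary).* Let $\alpha<1$.

(i) Suppose that $\alpha>1/2$ and $\omega<1$. For every constant $m$ with $\chi(s_+)<2m<\chi(s_-)+1$, the regularization $m\mathbf 1$ is w.h.p. exact, with a positive tolerance independent of $N$.

(ii) If $\omega>1$, then w.h.p. no oblivious regularization is exact.

*Proof.* (i) Choose $\eta$ so that $\beta>1/2$. Let $\|\mu-m\mathbf 1\|_\infty\leq\gamma$ for a small constant $\gamma>0$. There is a constant $C_0$ such that $|\nu_k|\leq C_0-1$ for all $k$. Hence (6) holds at nodes with $|g_k|\geq C_0$.

By (24) and a union bound, w.h.p. every node with $|g_k|<C_0$ satisfies
$$\chi(s_-)-\gamma\leq d_k/\Delta\leq\chi(s_+)+\gamma.$$
For small $\gamma$, these nodes have $\nu_k$ in a fixed compact subinterval of $(0,1)$, so they also satisfy (6). Theorem 1, with $\mathcal Z$ empty, gives exactness.

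(ii) Relabel the nodes so that $\mu_1\geq\dots\geq\mu_N$. Since $\omega>1$, we can choose $s_1<s_2$ in $(s_-,s_+)$ and a number $\nu$ with
$$1<\nu<\chi(s_2)-\chi(s_1).$$
Choose $\delta<\beta/2$ such that $I(s_1),I(s_2)<1-\delta$. Lemma 4(i) supplies secluded nodes $k_1\in U_1$ and $k_2\in U_2$, without neighbors in $U$, such that
$$g_{k_1}=1,\qquad g_{k_2}=0,\qquad d_{k_t}/\Delta=\chi(s_t)+o(1)\quad(t=1,2).$$
These nodes do not depend on $\mu$.

Suppose first that $2\mu_{k_2}\leq\chi(s_1)+\nu$. The same bound holds at every neighbor of $k_2$, since those nodes come later in the ordering. Hence
$$\hat\nu_{k_2}\leq\chi(s_1)+\nu-\chi(s_2)+o(1)\leq-c.$$
The effective potential of $k_2$ is $\frac12\hat\nu_{k_2}\sin^2\phi$, so Lemma 3(i) excludes exactness.

Otherwise, $2\mu_i>\chi(s_1)+\nu>1$ throughout $U_1$. Then $\sum_i\min(\mu_i,1)\geq N^{1-\beta/2}$ and $\hat\nu_{k_1}\geq\nu-o(1)$. The effective potential of $k_1$ is
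$$V(\phi)=1-\cos\phi+\tfrac12\hat\nu_{k_1}\sin^2\phi.$$
It has $V(\pi)=2$, whereas at $\cos\phi=-1/\nu$,
$$V(\phi)\geq1+\tfrac12(\nu+1/\nu)-o(1)\geq2+c.$$
Thus $\{\phi:\cos\phi<-1/\nu\}$ is a $c$-trap, and Lemma 3(ii) excludes exactness. ∎

### D. Regularization Based on the Unsigned Graph

A design is *topological* if $\mu$ is conditionally independent of the edge signs given $G$. It may use the entire unsigned graph, the parameters $a$ and $b$, and additional randomness. The rule (18) is w.h.p. within $o(1)$ in every coordinate of the topological design $d_i/(2\Delta)+1/4$. The two therefore have the same threshold for exactness with a fixed tolerance.

**Theorem 4** *(Optimality of the threshold).* Let $\alpha<1/2$ and $\gamma\in(0,1/2]$. For every topological design $\mu$, w.h.p. at least one of $\mu$ and $\mu+\gamma\mathbf 1$ is not exact.

*Proof.* Let $K=\{k,k'\}$ be a neutral edge, and write $x=\cos\phi$ and $y=\sin\phi$ on $K$. Since $g_k=g_{k'}=0$,
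$$V(\phi)=V(0)+\tfrac12y^\top Qy-J_{kk'}(1-x_k)(1-x_{k'}),\qquad Q=\begin{bmatrix}\hat\nu_k&-J_{kk'}\\-J_{kk'}&\hat\nu_{k'}\end{bmatrix}.$$
Evaluation at the four binary points shows that $V(0)=0$ if $J_{kk'}=-1$, and $V(0)=4$ if $J_{kk'}=1$. The sign of the edge thus decides whether $\phi=0$ is optimal, but it does not affect the spectrum of $Q$.

Call $K$ *mistuned* if either $J_{kk'}=-1$ and $\lambda_{\min}(Q)<-\gamma$, or $J_{kk'}=1$ and $\lambda_{\min}(Q)\geq-\gamma$.

Condition on $G$, on $\mu$, and on the set of neutral edges. This fixes each $\lambda_{\min}(Q)$. Distinct neutral edges have disjoint sets of incident edges, so their signs remain independent. With $p=a/(a+b)$ and $q=1-p$, the positive and negative signs have relative weights
$$p\Big[\tbinom{2n-1}{n-1}p^{n-1}q^n\Big]^2:\ q\Big[\tbinom{2n-1}{n}p^nq^{n-1}\Big]^2=q:p.$$
Each neutral edge is therefore mistuned independently with probability at least $q$. By Lemma 4(ii) with $\delta<1/2-\alpha$, w.h.p. some neutral edge is both mistuned and secluded.

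For this edge, consider the closed curve on which $\|y\|^2=\gamma$ and $x_k,x_{k'}>0$. On this curve,
$$0\leq(1-x_k)(1-x_{k'})\leq y_k^2y_{k'}^2\leq\gamma^2/4.$$
If $J_{kk'}=-1$, then $V\leq-\gamma^2/4$ at the point of the curve in the lowest eigendirection of $Q$. By Lemma 3(i), $\mu$ is not exact.

If $J_{kk'}=1$, replace $\mu$ by $\mu+\gamma\mathbf 1$. This raises both diagonal entries of $Q$ by at least $2\gamma$, so the new matrix is at least $\gamma I$. Then $V\geq V(0)+\gamma^2/4$ on the curve, which bounds a trap around $0$. By Lemma 3(ii), $\mu+\gamma\mathbf 1$ is not exact. ∎

## VII. Design Principles for Ising Machines

Theorems 2 and 3 separate degree-matched from homogeneous machines whenever $1/2<\alpha<1$ and $\omega>1$. For a concrete case, take $a=9$ and $b=5$, so that $\alpha\approx0.584$. Both $I(5.5)$ and $I(8)$ are smaller than $0.82$, and hence $\omega\geq1.25$. For these parameters, w.h.p. the rule (18) is exact, the SDP is not tight, and every homogeneous machine fails to converge to a ground state from a set of initial conditions of positive measure.

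The separation region has a simple limit when the signs are weakly biased. Let $a,b\to\infty$ with $\alpha\in(0,1)$ fixed. Expanding $I$ around $s_0=\sqrt{ab}$ gives $s_+-s_-\sim2\sqrt{s_0(1-\alpha)}$, while $a-b\sim2\sqrt{\alpha s_0}$. Therefore
$$\omega\longrightarrow2\sqrt{(1-\alpha)/\alpha}.$$
The limit exceeds one precisely when $\alpha<4/5$. In this regime, the SDP is tight down to $\alpha=1$, homogeneous regularization is exact down to $4/5$, and degree-matched regularization is exact down to $1/2$.

The mechanism suggests a tuning principle. The neighbors of an oscillator yield to it, which cancels an amount $d_i/(2\Delta)$ of its regularization. The useful heterogeneity restores this amount node by node. Independent random variation is uncorrelated with the loss, and by Theorem 3(ii) it cannot replace this compensation.

These conclusions have a definite scope. They concern planted networks with unit weights and logarithmic degree, rather than the unplanted antiferromagnetic ensemble of [1], and we do not claim that these instances are hard for digital algorithms. The negative results concern convergence from almost every initial condition with fixed parameters. They do not exclude success through restarts, annealing, or rounding of nonbinary states. Theorem 4 does not exclude designs whose tolerance vanishes with $N$, and the boundary cases $\alpha=1/2$ and $\omega=1$ remain open.

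## VIII. Conclusion

We have shown that an explicit heterogeneous regularization makes an OIM converge almost globally to ground states of planted frustrated networks, down to half the signal-to-noise ratio at which the semidefinite relaxation stops being tight. In an explicit region, neither homogeneous nor network-independent regularization can do the same. Among designs that use only the unsigned graph and tolerate fixed errors, the threshold is optimal.

The obstruction below $\alpha=1/2$ consists of pairs of weak nodes whose optimal and suboptimal states have the same linear stability in the limit. It remains to determine whether regularization that varies in time or responds to the phases can distinguish such pairs, and whether matching the reaction of neighbors gives comparable guarantees on weighted or unplanted networks.

## References

[1] A. Allibhoy, A. N. Montanari, F. Pasqualetti, and A. E. Motter, "Global optimization through heterogeneous oscillator Ising machines," arXiv:2505.17027, 2025.

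[2] T. Wang and J. Roychowdhury, "OIM: Oscillator-based Ising machines for solving combinatorial optimisation problems," in *Unconventional Computation and Natural Computation*, 2019.

[3] M. K. Bashar, Z. Lin, and N. Shukla, "Stability of oscillator Ising machines: Not all solutions are created equal," arXiv:2301.07601, 2023.

[4] Y. Cheng, M. K. Bashar, N. Shukla, and Z. Lin, "A control theoretic analysis of oscillator Ising machines," *Chaos*, vol. 34, 2024.

[5] A. Allibhoy and F. Pasqualetti, "Computing with coupled oscillator networks: Optimization, memory, and modern AI primitives," arXiv:2610.39703, 2026.

[6] M. Erementchouk, A. Shukla, and P. Mazumder, "On computational capabilities of Ising machines based on nonlinear oscillators," arXiv:2105.07591, 2021.

[7] A. R. Venkatakrishnan, M. Emerick, B. Bamieh, and F. Bullo, "Mean-field oscillator Ising machines: Gradient flows and classification of limit solutions," arXiv:2608.16025, 2026.

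[8] Ö. Önder and A. C. Keser, "Statistical landscape exploration and weak-field defects in selective oscillator Ising machines," arXiv:2609.14550, 2026.

[9] A. S. Bandeira, N. Boumal, and V. Voroninski, "On the low-rank approach for semidefinite programs arising in synchronization and community detection," in *Conference on Learning Theory*, 2016.

[10] S. Ling, R. Xu, and A. S. Bandeira, "On the landscape of synchronization networks: A perspective from nonconvex optimization," *SIAM Journal on Optimization*, vol. 29, 2019.

[11] A. D. McRae, P. Abdalla, A. S. Bandeira, and N. Boumal, "Nonconvex landscapes for $\mathbf Z_2$ synchronization and graph clustering are benign near exact recovery thresholds," arXiv:2407.13407, 2024.

[12] F. Rakoto Endor and I. Waldspurger, "Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs," arXiv:2411.03103, 2024.

[13] A. D. McRae, "Benign landscapes for synchronization on spheres via normalized Laplacian matrices," arXiv:2503.18801, 2025.

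[14] E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer, "Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery," *IEEE Transactions on Network Science and Engineering*, vol. 1, 2014.

[15] B. Hajek, Y. Wu, and J. Xu, "Achieving exact cluster recovery threshold via semidefinite programming: Extensions," *IEEE Transactions on Information Theory*, vol. 62, 2016.

[16] A. Coja-Oghlan, "A spectral heuristic for bisecting random graphs," *Random Structures & Algorithms*, vol. 29, 2006.

[17] D. J. Thouless, P. W. Anderson, and R. G. Palmer, "Solution of 'Solvable model of a spin glass'," *Philosophical Magazine*, vol. 35, 1977.

[18] A. Javanmard, A. Montanari, and F. Ricci-Tersenghi, "Phase transitions in semidefinite relaxations," *Proceedings of the National Academy of Sciences*, vol. 113, 2016.

[19] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

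[20] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, vol. 176, 2019.

[21] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Annals of Statistics*, vol. 43, 2015.

[22] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *International Conference on Machine Learning*, 2017.
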